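# How fast can confidence intervals for Poisson regression reach their optimal length?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that, given $X=x$, a count $Y$ is Poisson distributed with mean $m(x)$. Kohler and Krzyżak showed for Lipschitz continuous $m$ on $[0,1]^d$ that the optimal length of a one-sided confidence interval for $Y$ can be estimated up to an error of one, with probability tending to one. We study the minimax probability $R_n$ of a larger error when the distribution of $X$ is arbitrary and $m$ lies in a known, uniformly bounded class. For every such class, subject to a measurability condition, we show that $\log(1/R_n)\cdot\log\log n/\log n$ has a limit $\kappa\in[0,\infty]$. We express $\kappa$ through the Green functions of the sets of values that the class shatters. If $\kappa=0$, then $R_n\ge 1/4$ for all $n$. For bounded functions on $[0,1]^d$ with Lipschitz constant $L/\sqrt d$, in the worst case over $d$, there are five regimes separated by explicit values of $L$: exponential decay, the rates $n^{-1+o(1)}$, $n^{-1/2+o(1)}$ and $n^{-(\kappa+o(1))/\log\log n}$, and no convergence.

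*Key words and phrases:* Poisson regression, confidence interval, minimax lower bound, shattering, logarithmic capacity.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with a common distribution, under which $Y$ given $X=x$ is Poisson with mean $m(x)$. Fix $\alpha\in(0,1)$, and let $[0,u(x)]$ be the shortest interval starting at zero that contains $Y$ with conditional probability at least $1-\alpha$. Since $u$ jumps as $m$ varies, it is natural to allow an estimate $u_n$ of $u$ an error of one. Kohler and Krzyżak (2005, Corollary 2) constructed an estimate with

$$\mathbf P\{|u_n(X)-u(X)|>1\}\to0\qquad(n\to\infty)\tag{1}$$

for every positive Lipschitz continuous $m$ and every distribution of $X$ on $[0,1]^d$. They deduced (1) from consistent estimation of the conditional distribution in total variation.

We ask how far (1) can be improved. For which classes of regression functions does it hold uniformly, and how fast? The tolerance in (1) is fixed, so (1) may hold uniformly even where the conditional distribution cannot be estimated uniformly. Our main result is a lower bound with a matching upper bound, valid for every known, uniformly bounded and measurably parametrized class. The minimax value of the probability in (1) either stays at least $1/4$ or is at most $n^{-c/\log\log n}$ for large $n$. We identify the supremum of the possible constants $c$, which may be infinite, as a quantity from logarithmic potential theory. For bounded Lipschitz classes we also find the rate in fixed dimension and all regimes that occur in the worst case over the dimension.

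Rates for the conditional distribution or the regression function were obtained by Györfi and Kohler (2007), Kroll (2019) and Bilodeau, Foster and Roy (2023). Uniform learnability at *every* tolerance is governed by the fat-shattering dimension. See Kearns and Schapire (1994) and Alon et al. (1997) for binary responses, and Bartlett, Long and Williamson (1996) for additive noise. These results concern classes that are small at all scales, whereas every class with a finite constant $c$ above has infinite fat-shattering dimension at some scale.

At a *single* tolerance, the noiseless problem reduces to learning partial concepts (Long (2001), Alon et al. (2021)). The optimal scales for agnostic learning and uniform convergence are treated in Long (2001), Aiyer et al. (2026) and Alon et al. (2026). Those results bound an average error in terms of the scale, which does not force the probability in (1) to vanish. We know of no earlier characterization of (1) with Poisson responses, or of its rate.

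Several of our tools are borrowed.

- The lower bound uses random regression functions as in Barber (2020), and moment matching as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). The quantity $\log n/\log\log n$ is familiar from Poisson demixing (Hengartner (1997)).
- Shattering the same points in two ways is related to the mutual VC dimension of Hu and Peale (2023).
- The upper bound uses an elementary dense case of the container method (Balogh, Morris and Samotij (2015), Saxton and Thomason (2015)), the Prod algorithm for sleeping experts (Gaillard, Stoltz and van Erven (2014)), and pairwise tests in the spirit of Birgé (1983). We prove the versions that we need.

Section 2 defines the risk and the exponent. Section 3 states the results, Section 4 explains the main argument, and Section 5 gives the proofs.

## 2 Definition of the risk and of the exponent

Write $\pi_z$ for the Poisson distribution with mean $z\ge0$, and define $\lambda_j$ by $\pi_{\lambda_j}(\{0,\dots,j\})=1-\alpha$. Then $0<\lambda_0<\lambda_1<\dots\to\infty$, and

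$$u(x)\le j\iff m(x)\le\lambda_j.\tag{2}$$

We consider regression functions bounded by a constant $B$. We assume $B>\lambda_2$, since otherwise $u_n\equiv1$ never errs by more than one. A *gap* is a pair $(a,b)=(\lambda_j,\lambda_{j+2})$ with $b<B$. There are finitely many gaps, and $\Delta$ denotes the smallest of their lengths $b-a$. For a given gap set

$$Z_0=[0,a],\qquad Z_1=(b,B].$$

Let $\mathcal X$ be a Borel subset of a Polish space. A nonempty class $\mathcal F$ of functions $\mathcal X\to[0,B]$ is *measurably parametrized* if $\mathcal F=\{f_\vartheta\}$, where $\vartheta$ ranges over a Borel subset of a Polish space and $(\vartheta,x)\mapsto f_\vartheta(x)$ is Borel. Estimates are universally measurable functions of $x$ and the sample, and may depend on $\mathcal F$. The minimax risk is

$$R_n(\mathcal F)=\inf_{u_n}\ \sup_{m\in\mathcal F,\ \mathbf P_X}\mathbf P\{|u_n(X)-u(X)|>1\}.$$

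Let $K\subseteq[0,B]$ be nonempty and compact, $z_0\in[0,a]$ and $z_1\in[b,B]$. We say that $\mathcal F$ *shatters* $(K,z_0,z_1)$ at the gap $(a,b)$ if, for all $N\in\mathbb N$ and $\epsilon>0$, there are $x_1,\dots,x_N\in\mathcal X$ with the following property. For both $i\in\{0,1\}$ and every $v\in(K\cup\{z_i\})^N$, some $f\in\mathcal F$ satisfies

$$|f(x_l)-v_l|<\epsilon\ \text{ for all }l,\qquad f(x_l)\in Z_i\ \text{ whenever }v_l=z_i.\tag{3}$$

Thus values from $K$ can be mixed freely with the low value $z_0$, and on the same points they can be mixed freely with the high value $z_1$. Every point of $K$ has distance at least $(b-a)/2$ from $z_0$ or from $z_1$. Hence the $x_l$ are necessarily distinct if $\epsilon\le(b-a)/4$.

We measure the size of $K$, seen from $z$, by

$$g_K(z)=\sup\Big\{\frac1k\log|Q(z)|:\ k\ge1,\ Q\text{ a real polynomial of degree}\le k,\ \max_K|Q|\le1\Big\}\in[0,\infty].$$

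This function vanishes on $K$. Outside $K$ it is the Green function of $\mathbb C\setminus K$ with pole at infinity, and hence finite, if $K$ has positive logarithmic capacity. Otherwise it is infinite outside $K$ (cf. Ransford (1995), Section 5.5). The extremal property of the Chebyshev polynomials $T_k$ gives

$$g_{[\mu-s,\mu+s]}(z)=\operatorname{arcosh}(|z-\mu|/s)\qquad(|z-\mu|\ge s>0).\tag{4}$$

The *exponent* of $\mathcal F$ is

$$\kappa(\mathcal F)=\inf\ \max\{g_K(z_0),g_K(z_1)\},$$

where the infimum is over all triples shattered at some gap, and $\inf\emptyset=\infty$.

## 3 Main results

**Theorem 1** *Let $\alpha\in(0,1)$ and $\lambda_2<B<\infty$, and let $\mathcal F$ be a measurably parametrized class of functions $\mathcal X\to[0,B]$. Then*

$$\lim_{n\to\infty}\frac{\log\log n}{\log n}\cdot\log\frac1{R_n(\mathcal F)}=\kappa(\mathcal F).$$

*If $\kappa(\mathcal F)=0$, then $R_n(\mathcal F)\ge1/4$ for every $n$.*

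So (1) can hold uniformly if and only if $\kappa(\mathcal F)>0$. Moreover, uniform convergence cannot be arbitrarily slow.

**Corollary 1** *In the setting of Theorem 1, suppose that $R_n(\mathcal F)<1/4$ for one $n$. Then $R_n(\mathcal F)\le n^{-c/\log\log n}$ for some $c>0$ and all large $n$.*

**Proof.** The second assertion of Theorem 1 gives $\kappa(\mathcal F)>0$. By the first, any $c\in(0,\kappa(\mathcal F))$ will do. □

**Corollary 2** *In the setting of Theorem 1, suppose that $\mathcal F$ shatters a triple whose set $K$ has positive logarithmic capacity. Then $n^\epsilon R_n(\mathcal F)\to\infty$ for every $\epsilon>0$.*

**Proof.** Here $g_K$ is finite, so $\kappa(\mathcal F)<\infty$. □

We now return to Lipschitz continuous functions. The metric $\rho(x,x')=\|x-x'\|/\sqrt d$ gives $[0,1]^d$ diameter one. For $L>0$, let $\mathcal L_d(L)$ be the class of all $m:[0,1]^d\to(0,B]$ with $|m(x)-m(x')|\le L\rho(x,x')$, and put

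$$R_n^*(L)=\sup_{d\ge1}R_n(\mathcal L_d(L)).$$

**Theorem 2** *Let $\alpha\in(0,1)$ and $\lambda_2<B<\infty$. For all $d\ge1$, $L>0$ and $n\ge2$,*

$$R_n(\mathcal L_d(L))\le c_0\frac{\lceil4L/\Delta\rceil^d}{n},\qquad\text{and}\qquad R_n(\mathcal L_d(L))\ge\frac1{8n}\ \text{ if }L\ge\Delta/2,\tag{5}$$

*where $c_0$ depends only on $\alpha$ and $B$. Furthermore, the following holds for large $n$, with constants $c_1,c_2>0$ depending only on $\alpha$, $B$ and $L$.*

*a) If $L<\Delta/2$, then $e^{-c_1n}\le R_n^*(L)\le e^{-c_2n}$.*

*b) If $\Delta/2\le L<\Delta/\sqrt2$, then $c_1/n\le R_n^*(L)\le c_2\log(n)/n$.*

*c) If $L=\Delta/\sqrt2$, then $c_1n^{-1/2}\le R_n^*(L)\le n^{-1/2+o(1)}$.*

*d) If $\Delta/\sqrt2<L<\sqrt2\,\Delta$, then*

$$R_n^*(L)=\exp\Big(-\Big(\operatorname{arcosh}\frac{\Delta}{\sqrt2L-\Delta}+o(1)\Big)\frac{\log n}{\log\log n}\Big).$$

*The same formula holds for $R_n(\mathcal L_{d_n}(L))$ whenever $d_n/\log n\to\infty$.*

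*e) If $L\ge\sqrt2\,\Delta$, then $R_n^*(L)\ge1/4$.*

**Remark 1.** For no $L>0$ can the conditional distribution be estimated consistently in total variation uniformly in $d$. Indeed, high-dimensional cubes contain arbitrarily many points at mutual $\rho$-distance $1/\sqrt2$. On these points $m$ may choose independently between two fixed nearby values, and the sample says nothing about the choice at a new point. So for $L<\sqrt2\Delta$, statement (1) has a dimension-free version although the theorem from which it was originally derived has none.

**Remark 2.** Arbitrary compact sets are needed in Theorem 1. Let $\lambda_2<B\le\lambda_3$, let $K\subset(\lambda_0,\lambda_2)$ be nonempty and compact, and take $\mathcal X=\mathbb N$ and

$$\mathcal F=(K\cup\{\lambda_0\})^{\mathbb N}\cup(K\cup\{B\})^{\mathbb N}.$$

The shattered triples are the $(K',\lambda_0,B)$ with $K'\subseteq K$, so $\kappa(\mathcal F)=\max\{g_K(\lambda_0),g_K(B)\}$. A scaled middle-thirds Cantor set has positive capacity and therefore already excludes every polynomial rate. With noiseless responses $m(X_t)$, the risk would be at most $1/n$ for every $K$, since one observed value outside $K$ settles the problem.

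**Remark 3.** Convergence for $0<\kappa(\mathcal F)<\infty$ depends on the response distribution. Keep the target (2), but let $Y$ be Bernoulli with mean $m(X)/B$. The second and third steps of the proof of Theorem 1, with $k=1$, then give two identical mixtures. The risk is at least $e^{-\kappa(\mathcal F)}/4$ for all $n$.

**Remark 4.** One may instead require $u(X)\le u_n(X)\le u(X)+1$, so that the interval also has conditional coverage at least $1-\alpha$. Both theorems hold for the probability that this fails, with the same proofs, if the gaps are taken to be $(\lambda_j,\lambda_{j+1})$.

**Remark 5.** Unlike the estimate of Kohler and Krzyżak, ours use knowledge of the class and of $B$, and we make no claim of computational efficiency. Without a bound, uniform convergence fails even for constant $m$. Since $\lambda_j/j\to1$, we have $\lambda_{j+3}-\lambda_j\le4$ infinitely often, and for fixed $n$ the samples for these two means become indistinguishable. Note also that Theorem 1 does not determine the rate when $\kappa(\mathcal F)=\infty$.

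## 4 Outline of the proof of Theorem 1

The problem splits into one binary decision per gap. We must answer $0$ if $m(x)\le a$ and $1$ if $m(x)>b$, and may answer anything in between.

For the lower bound, we draw the values of $m$ on a large shattered set independently from a distribution $G_0$ on $K\cup\{z_0\}$ or from a distribution $G_1$ on $K\cup\{z_1\}$. The sample then reveals only a Poisson mixture, from which about $\log n/\log\log n$ moments of $G_i$ can be recovered. The function $g_K$ tells us how much mass $G_i$ can put on $z_i$ while these moments agree.

For the upper bound, we must show that an arbitrary class contains no other obstruction. We discretize the values and cover the class, on the observed design points, by $\exp(n^{o(1)})$ product sets in which almost all short patterns are realized. Each product set proposes a set of possible values at each point. Two conflicting proposals either rarely occur at the same point, or are separated by a polynomial whose growth is given by $\kappa(\mathcal F)$. The first kind of conflict is resolved from the design alone. The second is resolved using unbiased estimates of $e^{-m(x)}P(m(x))$ for a polynomial $P$.

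## 5 Proofs

We write $q_n=\log n/\log\log n$, $s_0=-1$, $s_1=1$ and $[n]=\{1,\dots,n\}$. The total variation distance is denoted by $\mathrm{TV}$, and $\pi_G=\int\pi_z\,G(dz)$. We use the bound $\mathrm{TV}(\pi_z,\pi_{z'})\le|z-z'|$ and the following consequence of Stirling's formula:

$$k/q_n\to\theta\in(0,\infty)\quad\Longrightarrow\quad k!=n^{\theta+o(1)}\ \text{ and }\ c^k=n^{o(1)}\text{ for every fixed }c>0.\tag{6}$$

**Proof of Theorem 1.** In the *first step* we reduce the problem to a single gap. For $\phi\in[0,1]$ let $\ell(\phi,z)=|\phi-i|$ if $z\in Z_i$, and $\ell(\phi,z)=0$ if $a<z\le b$. Put

$$r_n(a,b)=\inf_{\phi_n}\sup_{m\in\mathcal F,\ \mathbf P_X}\mathbf E\,\ell(\phi_n(X),m(X)),$$

where $\phi_n$ ranges over $[0,1]$-valued estimates. We claim that

$$\max_{\text{gaps}}r_n(a,b)\le R_n(\mathcal F)\le2\sum_{\text{gaps}}r_n(a,b).\tag{7}$$

For the gap $(\lambda_j,\lambda_{j+2})$, (2) shows that $m(x)\in Z_0$ means $u(x)\le j$, and $m(x)\in Z_1$ means $u(x)\ge j+3$. So $1_{\{u_n(x)>j+1\}}$ has loss zero whenever $|u_n(x)-u(x)|\le1$. This gives the first inequality.

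For the second, take one rule for each gap and round it to $\phi^{(j)}\in\{0,1\}$, which at most doubles its loss. Set $u_n=1+\sum_j\phi^{(j)}$. If all losses vanish at $x$, then $\phi^{(j)}(x)=1$ for $j\le u(x)-3$ and $\phi^{(j)}(x)=0$ for $j\ge u(x)$. Hence $|u_n(x)-u(x)|\le1$, and (7) follows.

From now on we fix a gap and write $r_n=r_n(a,b)$. A *sequential rule* is a family of functions $h_t=h_t(x_1,\dots,x_n;Y_1,\dots,Y_{t-1})\in[0,1]$, $t\in[n]$. Every sequential rule satisfies

$$r_n\le\sup_{m\in\mathcal F}\ \sup_{x_1,\dots,x_n}\ \frac1n\sum_{t=1}^n\mathbf E\,\ell(h_t,m(x_t)),\tag{8}$$

where the $Y_t\sim\pi_{m(x_t)}$ are independent. To see this, use the estimate

$$\phi_n(x)=\frac1n\sum_{t=1}^nh_t(X_1,\dots,X_{t-1},x,X_{t+1},\dots,X_n;Y_1,\dots,Y_{t-1}).$$

The loss is affine in its first argument, and replacing $X_t$ by $X$ does not change the joint distribution of the arguments of $h_t$.

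In the *second step* we prove a lower bound in terms of mixtures. Let $(K,z_0,z_1)$ be shattered. For $i=0,1$, let $G_i$ be a finitely supported probability measure on $K\cup\{z_i\}$ with $G_i(\{z_i\})\ge p$.

Given $N\ge n(n+1)$ and a small $\epsilon$, let $X$ be uniform on the points $x_1,\dots,x_N$ from (3). Draw $i$ uniformly from $\{0,1\}$, draw $V\sim G_i^N$, and let $m$ be a function satisfying (3) for $v=V$. Write $V(x_l)=V_l$. The average risk of any rule $\phi_n$ is at least

$$\mathbf E\big\{|\phi_n(X)-i|\cdot1_{\{V(X)=z_i\}}\big\}.$$

Changing the mean of each $Y_t$ from $m(X_t)$ to $V(X_t)$ changes this expectation by at most $n\epsilon$. After this change, condition on $i$ and on distinct values of $X,X_1,\dots,X_n$. The responses then have distribution $\pi_{G_i}^n$ and are independent of $V(X)$. Consequently

$$r_n\ge\Big(1-\frac{n(n+1)}{2N}\Big)\cdot\frac p2\cdot\big(1-\mathrm{TV}(\pi_{G_0}^n,\pi_{G_1}^n)\big)-n\epsilon.\tag{9}$$

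We may let $N\to\infty$ and $\epsilon\to0$. Pinsker's inequality gives $\mathrm{TV}(\pi_{G_0}^n,\pi_{G_1}^n)^2\le n\chi^2(\pi_{G_0},\pi_{G_1})/2$, so in particular

$$r_n\ge p/4\qquad\text{if}\quad n\,\chi^2(\pi_{G_0},\pi_{G_1})\le1/2.\tag{10}$$

In the *third step* we prove the lower bounds of the theorem. Let $(K,z_0,z_1)$ be shattered with $g=\max_ig_K(z_i)<\infty$, and let $k\ge1$. Every polynomial $Q$ of degree at most $k$ satisfies $|Q(z_i)|\le e^{kg}\max_K|Q|$. By the separation theorem, $(1,z_i,\dots,z_i^k)$ therefore lies in the compact convex set

$$e^{kg}\cdot\operatorname{conv}\{\pm(1,v,\dots,v^k):v\in K\}.$$

So there is a finitely supported signed measure $\nu_i$ on $K$, with $|\nu_i|(K)\le e^{kg}$, whose moments of orders $0,\dots,k$ are those of the point mass $\delta_{z_i}$.

Put $p=e^{-kg}/2$, choose a finitely supported probability measure $G\ge p(|\nu_0|+|\nu_1|)$ on $K$, and set

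$$G_i=G+p(\delta_{z_i}-\nu_i).$$

These are probability measures with $G_i\ge p\delta_{z_i}$, and their moments agree up to order $k$. We use $\pi_{G_1}\ge p\pi_{z_1}$ and the identity

$$\sum_{y=0}^\infty\frac{\pi_v(y)\pi_{v'}(y)}{\pi_z(y)}=\exp\Big(\frac{(v-z)(v'-z)}z\Big).\tag{11}$$

Expanding the exponential gives

$$\chi^2(\pi_{G_0},\pi_{G_1})\le\frac1p\sum_{j>k}\frac{\big(\int(v-z_1)^j\,(G_0-G_1)(dv)\big)^2}{j!\,z_1^j}\le8e^{kg}\sum_{j>k}\frac{(B^2/b)^j}{j!}\le\frac{c_3^k}{k!},$$

with $c_3$ independent of $k$. Take $k=\lceil(1+\eta)q_n\rceil$ with $\eta>0$. By (6) and (10), $r_n\ge e^{-kg}/8$ for large $n$. Since $\eta$, the triple and the gap are arbitrary, (7) yields

$$\limsup_{n\to\infty}q_n^{-1}\log(1/R_n(\mathcal F))\le\kappa(\mathcal F).\tag{12}$$

Now suppose $\kappa(\mathcal F)=0$. Using a multiple of $1-(v-z)^2/(4B^2)$ in the definition of $g_K$ shows that $g_K(z)\ge\operatorname{dist}(z,K)^2/(8B^2)$ for $z\in[0,B]$. Hence at some gap there are shattered triples with points $v_0,v_1\in K$ for which $|v_0-z_0|+|v_1-z_1|$ is arbitrarily small. Apply (9) with

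$$G_0=\tfrac12(\delta_{z_0}+\delta_{v_1}),\qquad G_1=\tfrac12(\delta_{v_0}+\delta_{z_1}),\qquad p=\tfrac12.$$

This gives $R_n(\mathcal F)\ge1/4$ for every $n$.

It remains to prove the upper bound when $\kappa(\mathcal F)>0$. Fix $0<\kappa'<\kappa(\mathcal F)$.

In the *fourth step* we discretize. Consider partitions $\mathcal I$ of $[0,B]$ into finitely many intervals, each contained in $Z_0$, $(a,b]$ or $Z_1$. A *state of type $i$* is a pair $(\mathcal J,I)$ with $I\in\mathcal J\subseteq\mathcal I$ and $I\subseteq Z_i$. Let $U(\mathcal J)$ be the closure of the union of the intervals in $\mathcal J$. A pattern $(J_1,\dots,J_N)\in\mathcal I^N$ is *realized* on $x_1,\dots,x_N$ if some $f\in\mathcal F$ has $f(x_l)\in J_l$ for all $l$.

We show that there are $\mathcal I$ and $N$ such that every pair of states $(\mathcal J_0,I_0)$, $(\mathcal J_1,I_1)$ of types $0$ and $1$ satisfies one of the following.

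(A) On any $x_1,\dots,x_N\in\mathcal X$, distinct or not, some pattern in $\mathcal J_0^N\cup\mathcal J_1^N$ is not realized.

(B) There are $i\in\{0,1\}$, $D\in\mathbb N$ and a polynomial $Q$ of degree at most $D$ with $|Q|<1$ on $U(\mathcal J_0)\cap U(\mathcal J_1)$ and $|Q|>e^{D\kappa'}$ on $I_i$.

Suppose not. For each $N$, take a partition into intervals of length at most $1/N$ and a pair of states violating both (A) and (B). The set $K_N=U(\mathcal J_0)\cap U(\mathcal J_1)$ is nonempty, since otherwise a constant $Q$ gives (B). Along a subsequence, $K_N$ converges in the Hausdorff metric to a compact set $K$, and $I_0$ and $I_1$ converge to points $z_0\in[0,a]$ and $z_1\in[b,B]$.

The triple $(K,z_0,z_1)$ is shattered. Indeed, since (A) fails, there are $N$ points on which all of $\mathcal J_0^N\cup\mathcal J_1^N$ is realized. Represent the value $z_i$ by $I_i$. Represent any other $v\in K$ by an interval of $\mathcal J_i$ whose closure contains a point of $K_N$ nearest to $v$. This gives (3) with an error that tends to zero along the subsequence, and surplus points can be discarded.

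It follows that $g_K(z_i)>\kappa'$ for some $i$. After a slight rescaling, there is thus a polynomial $Q$, of degree at most some $D$, with $|Q|<1$ on $K$ and $|Q(z_i)|>e^{D\kappa'}$. By continuity, this $Q$ gives (B) for large $N$ in the subsequence, a contradiction.

We fix $\mathcal I$, $N$ and the polynomials in (B). None of them depends on $n$.

In the *fifth step* we construct a sequential rule for each pair of states. Fix $\eta\in(0,1)$ and set

$$\gamma_n=\exp(-(1-\eta)\kappa'q_n)=n^{-o(1)}.$$

Given $x_1,\dots,x_n$, let $\mathcal W\subseteq\mathcal I^n$ be the set of patterns realized on them. Apply Lemma 1 below with $\epsilon=\frac12(\gamma_n^2/|\mathcal I|)^N$. It gives a family $\mathcal C$ of subsets of $[n]\times\mathcal I$ with $\log(2|\mathcal C|)\le n^{o(1)}$, uniformly in the design points. For $C\in\mathcal C$ put

$$C_t=\{I:(t,I)\in C\},\qquad A(C,\mathcal J)=\{t\in[n]:C_t=\mathcal J\}.$$

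For the analysis, let $w\in\mathcal W$ be the pattern of the true function $m$, and choose $C^*\in\mathcal C$ containing its graph. Then $m(x_t)\in U(\mathcal J)$ for $t\in A(C^*,\mathcal J)$. Moreover, $\sigma_t^*=(C_t^*,w_t)$ is a state of type $i$ whenever $m(x_t)\in Z_i$.

For each pair $\sigma_0=(\mathcal J_0,I_0)$, $\sigma_1=(\mathcal J_1,I_1)$ of types $0$ and $1$, we construct a sequential rule, not depending on $m$, such that

$$\frac1n\sum_{t:\ \sigma_t^*=\sigma_j}\mathbf E\,|h_t^{\sigma_0,\sigma_1}-j|=O(\gamma_n)\qquad(j=0,1),\tag{13}$$

uniformly in $m$ and in the design points.

Suppose first that (A) holds. Let $C,C'\in\mathcal C$ and $H=A(C,\mathcal J_0)\cap A(C',\mathcal J_1)$. By (A), each element of $H^N$ is the index sequence of a tuple in $C^N$ or $(C')^N$ that is forbidden in the sense of Lemma 1. Hence $|H|^N\le2\epsilon(n|\mathcal I|)^N$, that is, $|H|\le\gamma_n^2n$.

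Start with $E=\emptyset$. As long as some set $A(C,\mathcal J_0)$ has more than $\gamma_nn$ elements outside $E$, add this set to $E$. At most $1/\gamma_n$ sets are added. So at the end, every $C\in\mathcal C$ satisfies

$$|A(C,\mathcal J_0)\setminus E|\le\gamma_nn,\qquad|A(C,\mathcal J_1)\cap E|\le\gamma_nn.$$

Thus $h_t^{\sigma_0,\sigma_1}=1_{\{t\notin E\}}$ satisfies (13).

Suppose next that (B) holds with $i$, $D$ and $Q$. The sets $U(\mathcal J_i)\cap\{|Q|\ge1\}$ and $U(\mathcal J_{1-i})\cap\{|Q|\ge1\}$ are compact and disjoint. By the Weierstrass theorem, there is a polynomial $S$, independent of $n$, that is at least $1$ on the first and at most $-1$ on the second. Put $c_S=\max_{[0,B]}|S|$, $l=\lfloor(1-\eta)q_n/(2D)\rfloor$ and

$$P=s_i\cdot(SQ^{2l}-c_S-1).$$

Considering the cases $|Q|<1$ and $|Q|\ge1$ separately, we obtain

$$\begin{aligned}
s_{1-i}P&\ge1&&\text{on }U(\mathcal J_{1-i}),\\
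s_iP&\ge-2c_S-1&&\text{on }U(\mathcal J_i),\\
s_iP&\ge\Gamma_n:=e^{2lD\kappa'}-c_S-1&&\text{on }I_i.
\end{aligned}$$

For large $n$ we have $\Gamma_n\ge1$ and $1/\Gamma_n=O(\gamma_n)$.

Use the rule of Lemma 2 below, with this $P$, the families $\mathcal A_j=\{A(C,\mathcal J_j):C\in\mathcal C\}$, $M=|\mathcal C|$ and $k=2lD+\deg S$. The coefficient norm in that lemma is submultiplicative, so $\|P\|\le e^{O(q_n)}$. By (6),

$$W\log(2M)/n\le n^{-\eta+o(1)}=o(\gamma_n).$$

Apply the lemma with $A=A(C^*,\mathcal J_j)$ and $A'=\{t:\sigma_t^*=\sigma_j\}$. For $j=1-i$ take $\beta=0$ and $\Gamma=1$. For $j=i$ take $\beta=2c_S+2$ and $\Gamma=\Gamma_n$. In both cases (13) follows.

In the *sixth step* we combine these rules by setting

$$h_t=\max_{\sigma_1}\min_{\sigma_0}h_t^{\sigma_0,\sigma_1}.$$

If $\sigma_t^*$ has type $0$, then $h_t\le\sum_{\sigma_1}h_t^{\sigma_t^*,\sigma_1}$. If it has type $1$, then $1-h_t\le\sum_{\sigma_0}(1-h_t^{\sigma_0,\sigma_t^*})$. In all other cases the loss is zero.

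The rule depends on the design only through $\mathcal W$, which has finitely many possible values. The designs on which a given pattern is realized form an analytic set, so the rule is universally measurable.

The number of states does not depend on $n$. Hence (8) and (13) give $r_n=O(\gamma_n)$ for every gap, and (7) yields

$$\liminf_{n\to\infty}q_n^{-1}\log(1/R_n(\mathcal F))\ge(1-\eta)\kappa'.$$

Let $\eta\downarrow0$ and $\kappa'\uparrow\kappa(\mathcal F)$. Together with (12), this proves the theorem. □

**Lemma 1** *Let $\mathcal I$ be a finite set, $\mathcal W\subseteq\mathcal I^n$, $N\in\mathbb N$, $0<\epsilon\le1$ and $\mathcal V=[n]\times\mathcal I$. The graph of $w\in\mathcal W$ is $\{(t,w_t):t\in[n]\}$. Call a tuple in $\mathcal V^N$ forbidden if no such graph contains all its entries. Then there is a family $\mathcal C$ of subsets of $\mathcal V$ such that every graph lies in some $C\in\mathcal C$, every $C^N$ with $C\in\mathcal C$ contains fewer than $\epsilon|\mathcal V|^N$ forbidden tuples, and*

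$$\log|\mathcal C|\le N2^N\epsilon^{-1}\log(|\mathcal V|+1).$$

**Proof.** Fix $w\in\mathcal W$ and start with $C=\mathcal V$. As long as $C^N$ contains at least $\epsilon|\mathcal V|^N$ forbidden tuples, perform the following round.

Call a sequence in $C^r$, $0\le r\le N$, *rich* if it is the initial segment of at least $\epsilon2^{-r}|\mathcal V|^{N-r}$ forbidden tuples in $C^N$. The empty sequence is rich, and a rich sequence of length $N$ is forbidden. A rich sequence of length $r<N$ has at least $\epsilon2^{-r-1}|\mathcal V|$ rich extensions by one entry. This is because its other extensions together account for at most $\epsilon2^{-r-1}|\mathcal V|^{N-r}$ forbidden tuples, and each rich one accounts for at most $|\mathcal V|^{N-r-1}$.

Choose a longest rich sequence with all entries in the graph of $w$. Its length is less than $N$. Delete from $C$ every element that extends it to a rich sequence. This deletes at least $\epsilon2^{-N}|\mathcal V|$ elements, none of them in the graph of $w$.

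There are at most $2^N/\epsilon$ rounds, and the final set $C$ is determined by the chosen sequences. Each round offers at most $(|\mathcal V|+1)^N$ possibilities, including that of stopping. Let $\mathcal C$ be the family of final sets. □

**Lemma 2** *Let $\mathcal A_0$ and $\mathcal A_1$ be families of at most $M$ subsets of $[n]$ each. Let $P(z)=\sum_{y=0}^kp_yz^y$, and put*

$$\|P\|=\sum_y|p_y|,\qquad W=k!\cdot\max\{1,B\}^k\cdot\max\{1,\|P\|\}^2.$$

*There are functions $h_t=h_t(Y_1,\dots,Y_{t-1})\in[0,1]$ with the following property. Let $Y_t\sim\pi_{m_t}$ be independent with $m_t\in[0,B]$. Let $j\in\{0,1\}$, $A'\subseteq A\in\mathcal A_j$, $\beta\ge0$ and $\Gamma\ge1$. If $s_jP(m_t)\ge1-\beta$ on $A$ and $s_jP(m_t)\ge\Gamma$ on $A'$, then*

$$\frac1n\sum_{t\in A'}\mathbf E|h_t-j|\le\frac{2e^B}\Gamma\Big(\beta+\frac{2W\log(2M)}n\Big).$$

**Proof.** Set $\xi(y)=y!\,p_y$ for $y\le k$ and $\xi(y)=0$ for $y>k$. Then

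$$|\xi|\le W,\qquad\mathbf E\xi(Y_t)=e^{-m_t}P(m_t),\qquad\mathbf E\xi(Y_t)^2\le e^{-m_t}W.$$

Give each pair $(j,A)$ with $A\in\mathcal A_j$ the initial weight one. At time $t$, let $V_j$ be the total current weight of the pairs $(j,A)$ with $t\in A$. Put $h_t=V_1/(V_0+V_1)$, where $0/0=0$. Then multiply the weight of $(j,A)$ by

$$1+s_j\,|h_t-j|\,1_A(t)\,\frac{\xi(Y_t)}{2W}.$$

All weights remain positive. Their sum does not change, because $(1-h_t)V_1=h_tV_0$. So each final weight is at most $2M$.

Take logarithms, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ and $|h_t-j|^2\le|h_t-j|$. Since $h_t$ and $Y_t$ are independent, taking expectations gives

$$\sum_{t\in A}\mathbf E|h_t-j|\cdot e^{-m_t}\big(s_jP(m_t)-\tfrac12\big)\le2W\log(2M).$$

Each term with $t\in A\setminus A'$ is at least $-\beta$. Each term with $t\in A'$ is at least $\mathbf E|h_t-j|\cdot e^{-B}\Gamma/2$. Rearranging gives the assertion. □

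**Proof of Theorem 2.** Put $\tau=\Delta/2$ and $\omega=L/\sqrt2$, and let $\mu=(a+b)/2$ be the midpoint of the gap under consideration. By (7), it suffices to bound $r_n$ from above for every gap and from below for one gap.

In the *first step* we construct families for Lemma 2. Given design points and $w>0$, we want a family $\mathcal A$ that contains, for each $m\in\mathcal L_d(L)$ and $j\in\{0,1\}$, a set $A_j\supseteq A_j':=\{t:m(x_t)\in Z_j\}$ with

$$s_j(m(x_t)-\mu)\ge\tau-w\qquad(t\in A_j).\tag{14}$$

Note that $s_j(m(x_t)-\mu)\ge\tau$ on $A_j'$.

For $w=\tau/2$, divide the cube into $\lceil4L/\Delta\rceil^d$ congruent subcubes. On each of them $m$ varies by at most $w$. So the index sets of unions of subcubes form such a family, and $\log_2|\mathcal A|\le\lceil4L/\Delta\rceil^d$.

For $w>\omega$ there is a family whose size does not depend on $d$. We use Plotkin's averaging argument from coding theory. Numbers in $[0,1]$ have variance at most $1/4$, so any $N$ points of the cube satisfy $\sum_{l,l'}\rho(x_l,x_{l'})^2\le N^2/2$. If their mutual distances are at least $w/L$, it follows that

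$$N\le\frac{w^2}{w^2-\omega^2}\le\frac w{w-\omega}.$$

Let $\mathcal A$ consist of the sets $\{t:\rho(x_t,x_s)<w/L\text{ for some }s\in E\}$, where $E\subseteq[n]$ and $|E|\le w/(w-\omega)$. To obtain (14), take for $E$ a maximal subset of $A_j'$ whose points have mutual distances at least $w/L$. For this family,

$$\log|\mathcal A|\le\frac w{w-\omega}\log(n+1).\tag{15}$$

In the *second step* we prove the upper bounds, using Lemma 2 with $\mathcal A_0=\mathcal A_1=\mathcal A$ and then (8).

If $w<\tau$, take $P(z)=(z-\mu)/(\tau-w)$, $\beta=0$ and $\Gamma=1$. This gives $r_n=O(\log(2|\mathcal A|)/n)$. The first family yields the upper bound in (5). The second, with a fixed $w\in(\omega,\tau)$, yields the upper bound in b).

If $\tau\le\omega<w<2\tau$, take $P(z)=T_k((z-\mu)/(w-\tau))$ with $k$ odd. The polynomial $T_k$ is odd, at least $-1$ on $[-1,\infty)$, and increasing on $[1,\infty)$. By (14), we may therefore use $\beta=2$ and $\Gamma=T_k(\tau/(w-\tau))$. The three-term recursion gives $\|T_k\|\le3^k$, so $\|P\|\le(3(1+B)/(w-\tau))^k$. With (15) and $T_k(x)\ge\frac12e^{k\operatorname{arcosh}x}$ for $x\ge1$, we obtain

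$$r_n\le c_4\exp\Big(-k\operatorname{arcosh}\frac\tau{w-\tau}\Big)\cdot\Big(1+\frac{k!\,c_5^k\log n}{(w-\tau)^{2k}(w-\omega)\,n}\Big),\tag{16}$$

where $c_4$ and $c_5$ depend only on $\alpha$ and $B$.

In case d), fix $w$ and take odd $k$ with $k/q_n\to1-\eta$. By (6), the last factor in (16) tends to one. Letting $\eta\downarrow0$ and $w\downarrow\omega$ gives the upper bound, since $\tau/(\omega-\tau)=\Delta/(\sqrt2L-\Delta)$.

In case c) we have $\omega=\tau$. Fix an odd $k$ and take $w=\tau+n^{-1/(2k+1)}$. As $\operatorname{arcosh}x\ge\log x$, (16) gives $r_n=O(n^{-k/(2k+1)}\log n)$, and $k$ can be arbitrarily large.

In case a), answer $1$ exactly when $\sum_tY_t>n\mu$. The oscillation of $m$ is at most $L$. So if $m$ takes a value in $Z_j$, then $s_j(m-\mu)\ge\tau-L>0$ everywhere. Given the design, $\sum_tY_t$ is Poisson distributed, and Chernoff's bound gives exponential decay uniformly in $d$.

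In the *third step* we prove the lower bounds, using a gap with $b-a=\Delta$.

For a), compare the constant functions $a$ and $B$. Under both, all responses vanish with probability at least $e^{-nB}$. Hence $r_n\ge e^{-nB}/2$.

For (5) and b), let $\bar x$ be the mean of the coordinates of $x$. Compare $\mu-\tau\bar x$ with $\mu+\epsilon+\tau\bar x$. Both belong to $\mathcal L_d(L)$ if $L\ge\tau$ and $\epsilon>0$ is small. Let $X$ equal $(1,\dots,1)$ with probability $1/n$ and the origin otherwise. With probability $n^{-1}(1-1/n)^n\ge1/(4n)$, we have $X=(1,\dots,1)$ while all $X_t$ are at the origin. On this event the two functions require opposite answers, and the distributions of the responses differ by at most $n\epsilon$ in total variation. Letting $\epsilon\to0$ gives $r_n\ge1/(8n)$.

For c), d) and e), we may assume $\tau\le\omega\le2\tau$, because the risk is nondecreasing in $L$. Put

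$$K=[b-\omega,\,a+\omega]=[\mu-(\omega-\tau),\,\mu+(\omega-\tau)].$$

The $N$ coordinate functions on $\{0,1\}^N$, viewed as points $x_1,\dots,x_N$ of $[0,1]^{2^N}$, have mutual $\rho$-distance $1/\sqrt2$. Any values $v_l\in(0,B]$ that differ by at most $\omega$ are interpolated at these points by the function

$$x\mapsto\min\big\{B,\ \min_l\,(v_l+L\rho(x,x_l))\big\},$$

which lies in $\mathcal L_{2^N}(L)$. Both $K\cup\{a\}$ and $K\cup\{b\}$ have diameter $\omega$. So (3) holds for $(K,a,b)$, where for $i=1$ we add an arbitrarily small positive constant to all values. Inequality (9) uses only one $N$ at a time. Hence (9), (10) and the third step of the proof of Theorem 1 apply to $\sup_dr_n$.

In case e), $K=[a,b]$, and we obtain the bound $1/4$. In case d), (4) gives $g_K(a)=g_K(b)=\operatorname{arcosh}(\tau/(\omega-\tau))$, which is the required exponent.

In case c), $K=\{\mu\}$. Take $G_0=(1-p)\delta_\mu+p\delta_a$ and $G_1=(1-p)\delta_\mu+p\delta_b$ with $p\le1/2$. Since $\pi_{G_1}\ge\pi_\mu/2$, identity (11) gives $\chi^2(\pi_{G_0},\pi_{G_1})=O(p^2)$. So (10) applies with $p$ a small multiple of $n^{-1/2}$.

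Finally, in case d), let $d_n/\log n\to\infty$, fix $\omega'\in(\tau,\omega)$, and put $N=n(n+1)$. For two independent uniform vertices of $[0,1]^{d_n}$, the squared $\rho$-distance is an average of $d_n$ fair bits. By Hoeffding's inequality and a union bound, for large $n$ there are $N$ vertices with mutual distances at least $\omega'/L$. On them the interpolation above works with $\omega'$ in place of $\omega$ and with arbitrarily small $\epsilon$. The first factor in (9) is now $1/2$, which does not affect the exponent. Letting $\omega'\uparrow\omega$ completes the proof. □
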